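# Optimal topology of multi-agent systems with two leaders and one link per leader: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two static leaders each connect to one follower of a connected undirected network running the linear consensus protocol. Each leader wants to minimize its average distance to the followers' limit states. Ma, Zheng, Wu and Wang characterized the optimal topologies of this system, that is, the pure Nash equilibria of the resulting zero-sum game. Their proof uses adjugate matrices and the matrix-tree theorem. We give a short, self-contained proof of the full characterization that uses no determinants, pseudoinverses or matrix update formulas. The vector of weights that the followers give to a leader is a multiple of one column of an inverse grounded Laplacian, and adding up the steady-state equations shows that the multiplier is the same for both leaders. For the same one-link game, we also give short proofs that an optimal topology exists and of the results of Ma et al. on nested neighborhoods, circulant graphs and center nodes.

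*Key words:* multi-agent systems; zero-sum game; optimal topology; grounded Laplacian; minimum principle

## 1 Introduction

When agents that average their neighbors' states are driven by two leaders with different states, they settle between the leaders. Where they settle depends on which agents the leaders are connected to. If each leader chooses its connections so as to pull the group toward itself, then the interaction topology is the outcome of a game, and one wants to know which topologies are equilibria.

### 1.1 Related works

Ma, Zheng, Wu and Wang [1] formulated this game for a connected undirected follower graph and $k$ links per leader. Their main result concerns $k=1$. It is a necessary and sufficient condition for a topology to be optimal, stated as a comparison of two 1-norms [1, Theorems 1 and 2]. The proof passes from inverses to adjugates, removes one link by a cofactor identity, and returns to inverses by the matrix-tree theorem. Further determinant expansions give a comparison of nodes with nested neighborhoods [1, Theorem 3]. Related games were studied by Ma, Zheng and Wang [2] for competing groups, and by Grabisch et al. [3] for the DeGroot model.

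It is well known that the limit states are the voltages of an electrical network [4,5]. Como and Fagnani [6] expressed them through effective resistances by means of the Green matrix. Bini et al. [7] used the analogy to find best responses on paths and trees.

The closest work to ours is that of Yi, Castiglia and Patterson [8]. Their Theorem IV.4 expresses the average limit state, for one link per leader, as a ratio built from a Laplacian pseudoinverse. It is obtained by two rank-one updates and also covers weighted, strongly connected digraphs. Their Corollary IV.6 relates the undirected case to information centrality. The criterion of [1] can be recovered from their formula by converting pseudoinverse entries into 1-norms (see Remark 2).

### 1.2 Our results

Our contribution is a simpler proof. We work under the assumptions of the main result of [1]: the follower graph is connected and undirected, all links have unit weight, and each leader has one link.

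First, we prove Theorems 1 and 2 of [1] by rearranging the two steady-state equations and adding up the entries of one of them. The only preparations are the minimum principle and an observation on symmetric games. Both are standard, and both are proved below in a few lines. Second, the argument gives the exact outcome of the game in terms of the two norms of [1], and a trace identity then shows that an optimal topology exists. Third, we prove the graphical results of [1] without determinants. Our Theorems 1–4 are numbered to match those of [1]. No proof relies on a result from the cited papers.

Section 2 contains the two lemmas and the model, and Section 3 contains the proofs of the theorems. Two exact examples follow in Section 4, and Section 5 concludes.

**Notation:** We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$th unit vector, and $\operatorname{diag}\{w\}$ for the diagonal matrix with diagonal $w$. Thus $\operatorname{diag}\{\mathbf e_i\}=\mathbf e_i\mathbf e_i^T$. Vector inequalities are entrywise, $\|x\|_1=\sum_m|x_m|$, and $\operatorname{tr}$ is the trace.

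## 2 Preliminary

### 2.1 Graph theory

Graphs are finite, simple and undirected. For a graph $G$, let $(a_{mr})$ be the adjacency matrix and $\mathcal N_m$ the set of neighbors of the node $m$. The Laplacian $L$ is the symmetric matrix defined by
$$(Lx)_m=\sum_{r\in\mathcal N_m}(x_m-x_r).$$
It satisfies $L\mathbf 1=0$ and $\mathbf 1^TL=0$. A *center node* is a node adjacent to every other node. We call $G$ *circulant* when the cyclic shifts of the node labels preserve adjacency.

The following is the classical minimum principle (compare [9]).

**Lemma 1.** *Let $G$ have Laplacian $L$, and let $w\ge0$ have a positive entry in every connected component of $G$. Put $K=L+\operatorname{diag}\{w\}$. Then $Kx\ge0$ implies $x\ge0$, and $K$ is positive definite.*

*Proof.* Suppose that $Kx\ge0$ and that the least entry $\mu$ of $x$ is negative. If $x_m=\mu$, then
$$0\le (Kx)_m=\sum_{r\in\mathcal N_m}(\mu-x_r)+w_m\mu,$$
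and no term on the right is positive. Hence $w_m=0$, and $x_r=\mu$ for every neighbor $r$ of $m$. Repeating this step shows that $w$ vanishes on the component of $m$, a contradiction.

Applying the implication to $x$ and $-x$ shows that $Kx=0$ forces $x=0$. So $K$ is invertible. It is also symmetric, and
$$x^TKx=\sum_{m<r}a_{mr}(x_m-x_r)^2+\sum_m w_mx_m^2\ge0,$$
so it is positive definite. ∎

### 2.2 Two-person zero-sum games

In the game given by an $n\times n$ matrix $U=(u_{ij})$, one player picks $i$ to minimize $u_{ij}$ and the other picks $j$ to maximize it. The pair $(i,j)$ is a (pure) *Nash equilibrium* if
$$u_{ir}\le u_{ij}\le u_{rj}\quad\text{for all } r. \tag{1}$$
We need one standard fact about symmetric games. The comparison with diagonal entries in its proof also appears in [1].

**Lemma 2.** *Suppose that $u_{ij}+u_{ji}=1$ for all $i,j$, and let $T=\{i: u_{ir}\le\frac12 \text{ for all } r\}$. Then the set of Nash equilibria is $T\times T$.*

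*Proof.* Since $u_{rj}=1-u_{jr}$, the pair $(i,j)$ lies in $T\times T$ if and only if
$$u_{ir}\le\tfrac12\le u_{rj}\quad\text{for all } r. \tag{2}$$
The diagonal entries of $U$ equal $\frac12$. Taking $r=i$ and $r=j$, we see that each of (1) and (2) forces $u_{ij}=\frac12$. When $u_{ij}=\frac12$, the two conditions coincide. ∎

### 2.3 Problem statement

We recall the model of [1] with $k=1$. The followers are the nodes $V=\{1,\dots,n\}$ of a graph $G_F$. From now on $L$, $a_{mr}$ and $\mathcal N_m$ refer to $G_F$, and the following assumption is in force.

**Assumption 1.** *The undirected graph $G_F$ is connected.*

Two leaders $l_0$ and $l_1$ have constant states $y_0<y_1$. The leader $l_0$ connects to a follower $i$ and the leader $l_1$ to a follower $j$, where $i=j$ is allowed. The resulting topology is denoted by $\tilde G(\mathbf e_i,\mathbf e_j)$. The followers' state vector obeys
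$$\dot x=-Mx+y_0\mathbf e_i+y_1\mathbf e_j,\qquad M=L+\operatorname{diag}\{\mathbf e_i+\mathbf e_j\}. \tag{3}$$
For $s=0,1$, the leader $l_s$ wants to minimize
$$U_s=\frac1n\Big\|\lim_{t\to\infty}x(t)-y_s\mathbf 1\Big\|_1 .$$
This game is denoted by $\mathcal G^1(G_F)$.

## 3 Main results

We first put the game in matrix form. We then prove the characterization of optimal topologies and turn to particular graphs.

### 3.1 Problem reformulation

Fix $i,j\in V$. By Lemma 1, $M$ is positive definite. Hence the solution of (3) converges to $y_0\alpha+y_1\beta$, where
$$M\alpha=\mathbf e_i,\qquad M\beta=\mathbf e_j. \tag{4}$$
Lemma 1 gives $\alpha,\beta\ge0$, and $M\mathbf 1=\mathbf e_i+\mathbf e_j$ gives $\alpha+\beta=\mathbf 1$. As in [1], put $u_{ij}=\frac1n\mathbf 1^TM^{-1}\mathbf e_j$. Then
$$\|\beta\|_1=n\,u_{ij},\qquad \|\alpha\|_1=n\,(1-u_{ij}). \tag{5}$$
Consequently $U_0=(y_1-y_0)u_{ij}$ and $U_1=(y_1-y_0)(1-u_{ij})$, so the leaders play the matrix game $U=(u_{ij})$.

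**Definition 1** ([1]). *The topology $\tilde G(\mathbf e_i,\mathbf e_j)$ is optimal if $(i,j)$ is a Nash equilibrium of $U$.*

### 3.2 The criterion for $k=1$

Put
$$L_i=L+\operatorname{diag}\{\mathbf e_i\},\qquad h_{ij}=\|L_i^{-1}\mathbf e_j\|_1 .$$
The grounded Laplacian $L_i$ is invertible by Lemma 1, so $h_{ij}$ is well defined and positive.

**Theorem 1.** *In the game $\mathcal G^1(G_F)$, for all $i,j\in V$,*
$$u_{ij}=\frac{h_{ij}}{h_{ij}+h_{ji}}. \tag{6}$$
*In particular, $u_{ij}$ is less than, equal to or greater than $\frac12$ exactly when $h_{ij}$ is, respectively, less than, equal to or greater than $h_{ji}$.*

*Proof.* Since $M=L_i+\mathbf e_j\mathbf e_j^T=L_j+\mathbf e_i\mathbf e_i^T$, the equations (4) read
$$L_i\beta=(1-\beta_j)\mathbf e_j=\alpha_j\mathbf e_j,\qquad L_j\alpha=(1-\alpha_i)\mathbf e_i=\beta_i\mathbf e_i .$$
Add up the entries of the first equation. Because $\mathbf 1^TL_i=\mathbf e_i^T$, the result is
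$$\beta_i=\alpha_j. \tag{7}$$
Call this nonnegative number $c$. Then $\beta=cL_i^{-1}\mathbf e_j$ and $\alpha=cL_j^{-1}\mathbf e_i$, so (5) becomes
$$n\,u_{ij}=c\,h_{ij},\qquad n\,(1-u_{ij})=c\,h_{ji}.$$
Dividing the first equality by the sum of the two gives (6). ∎

**Theorem 2.** *In the game $\mathcal G^1(G_F)$, put*
$$S_e=\{\mathbf e_i:\ h_{ir}\le h_{ri}\ \text{ for all } r\in V\}.$$
*The optimal topologies are exactly the graphs $\tilde G(\mathbf e_i,\mathbf e_j)$ with $\mathbf e_i,\mathbf e_j\in S_e$.*

*Proof.* By (6), we have $u_{ir}+u_{ri}=1$, and $u_{ir}\le\frac12$ is equivalent to $h_{ir}\le h_{ri}$. Now apply Lemma 2. ∎

This completes the proof of the main result of [1].

**Remark 1.** In the electrical picture of [4,5], equation (7) is conservation of current: what enters from one leader leaves through the other. The rearrangement of (4), together with (7), replaces the adjugate identities, the Laplace expansion and the matrix-tree theorem used in [1]. Multiplying (7) by $y_1-y_0$ gives
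$$\lim_{t\to\infty}(x_i(t)-y_0)=\lim_{t\to\infty}(y_1-x_j(t)).$$
This is Property 5 of [1], which is derived there after the main result by comparing characteristic polynomials. Our simplification comes from noticing that it is immediate and proving it first.

**Remark 2.** Let $L^\dagger$ be the Moore–Penrose inverse of $L$. The vector $p=L_i^{-1}\mathbf e_j\ge0$ satisfies $p_i=1$ and $Lp=\mathbf e_j-\mathbf e_i$. Hence
$$p=L^\dagger(\mathbf e_j-\mathbf e_i)+(1+L^\dagger_{ii}-L^\dagger_{ij})\mathbf 1,\qquad h_{ij}=n\,(1+L^\dagger_{ii}-L^\dagger_{ij}).$$
After this substitution, (6) is the ratio underlying the undirected, unit-weight case of [8, Theorem IV.4]. A proof of Theorem 1 along that route must first solve (4) in terms of $L^\dagger$ and then make this conversion. The proof above needs neither step, because it never evaluates $c$ or $h_{ij}$.

Theorem 2 does not say whether $S_e$ is nonempty. The next property shows that it is, by ranking the nodes with a single index. Such a ranking is already implicit in [8, Theorem IV.4 and Corollary IV.6], in terms of information centrality.

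**Property 1.** *For all $i,j\in V$,*
$$h_{ij}-h_{ji}=\operatorname{tr}L_i^{-1}-\operatorname{tr}L_j^{-1}.$$
*Hence $\mathbf e_i\in S_e$ if and only if $i$ minimizes $\operatorname{tr}L_i^{-1}$. In particular, $\mathcal G^1(G_F)$ has an optimal topology.*

*Proof.* The matrices $L_i$ and $L_j$ are symmetric, and $L_i^{-1}\mathbf e_i=L_j^{-1}\mathbf e_j=\mathbf 1$. Therefore
$$L_i^{-1}-L_j^{-1}=L_i^{-1}(\mathbf e_j\mathbf e_j^T-\mathbf e_i\mathbf e_i^T)L_j^{-1}=(L_i^{-1}\mathbf e_j)\mathbf 1^T-\mathbf 1(L_j^{-1}\mathbf e_i)^T .$$
The vectors $L_i^{-1}\mathbf e_j$ and $L_j^{-1}\mathbf e_i$ are nonnegative by Lemma 1, so taking traces gives the identity. The other assertions follow from the definition of $S_e$ and Theorem 2. ∎

### 3.3 Graphical results

Equation (7) and the minimum principle also give the comparison of nodes with nested neighborhoods.

**Theorem 3.** *In the game $\mathcal G^1(G_F)$, suppose that $\mathcal N_j\setminus\{i\}\subseteq\mathcal N_i\setminus\{j\}$. Then $u_{ij}\le\frac12$, with equality exactly when the two sets coincide.*

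*Proof.* The case $i=j$ is clear from (6), so let $i\ne j$. Put
$$z=\alpha-\beta=M^{-1}(\mathbf e_i-\mathbf e_j),\qquad W=V\setminus\{i,j\}.$$
We have $z_i=1-2\beta_i$ and $z_j=2\alpha_j-1$, so $z_j=-z_i$ by (7). Since $M$ is positive definite,
$$2z_i=z_i-z_j=(\mathbf e_i-\mathbf e_j)^TM^{-1}(\mathbf e_i-\mathbf e_j)>0.$$
Moreover, by (5),
$$n\,(1-2u_{ij})=\mathbf 1^Tz=\sum_{m\in W}z_m. \tag{8}$$
If $W$ is empty, then $u_{ij}=\frac12$ and both sets in the statement are empty.

Otherwise, let $K$ be the principal submatrix of $L$ indexed by $W$, and let $z_W$ be the restriction of $z$ to $W$. The matrix $K$ is the Laplacian of the subgraph induced by $W$ plus $\operatorname{diag}\{w\}$, where $w_m=a_{mi}+a_{mj}$. Since $G_F$ is connected, each component of this subgraph contains a neighbor of $i$ or of $j$. Thus Lemma 1 applies to $K$. The rows of $Mz=\mathbf e_i-\mathbf e_j$ indexed by $W$ say that
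$$(Kz_W)_m=a_{mi}z_i+a_{mj}z_j=(a_{mi}-a_{mj})z_i\ge0,\qquad m\in W.$$
Hence $z_W\ge0$, and (8) gives $u_{ij}\le\frac12$, with equality exactly when $z_W=0$. As $K$ is invertible and $z_i>0$, this happens exactly when $a_{mi}=a_{mj}$ for all $m\in W$. ∎

**Theorem 4.** *In the game $\mathcal G^1(G_F)$:*

1. *if $G_F$ is circulant, then every topology $\tilde G(\mathbf e_i,\mathbf e_j)$ is optimal;*
2. *if $i$ is a center node of $G_F$, then $\tilde G(\mathbf e_i,\mathbf e_i)$ is optimal.*

*Proof.* (1) Given $i$ and $j$, let $P$ be the permutation matrix of the cyclic shift taking $i$ to $j$. Then $PL_iP^T=L_j$, so $\operatorname{tr}L_i^{-1}=\operatorname{tr}L_j^{-1}$. By Property 1, $S_e$ contains every $\mathbf e_i$, and Theorem 2 applies.

(2) For every $j$, we have $\mathcal N_j\setminus\{i\}\subseteq V\setminus\{i,j\}=\mathcal N_i\setminus\{j\}$. Theorem 3 gives $u_{ij}\le\frac12$ for all $j$. Hence $\mathbf e_i\in S_e$ by Theorem 1, and Theorem 2 applies. ∎

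## 4 Numerical examples

The following exact computations, each with six followers, illustrate the proof of Theorem 1.

**Example 1.** Let $G_F$ be the cycle with nodes $1,\dots,6$ in this order, and take $(i,j)=(1,2)$. Then
$$L_1^{-1}\mathbf e_2=\tfrac16(6,11,10,9,8,7)^T,\qquad L_2^{-1}\mathbf e_1=\tfrac16(11,6,7,8,9,10)^T .$$
The two vectors add up to $\frac{17}{6}\mathbf 1$, and multiplying them by $c=\frac6{17}$ gives $\beta$ and $\alpha$. Here $h_{12}=h_{21}=\frac{17}2$, so $u_{12}=\frac12$, in agreement with Theorem 4.

**Example 2.** Let node 1 be adjacent to all other nodes, and let the remaining edges be $\{3,4\}$, $\{4,5\}$ and $\{5,6\}$. For $(i,j)=(1,3)$,
$$L_1^{-1}\mathbf e_3=\tfrac1{21}(21,21,34,26,23,22)^T,\qquad L_3^{-1}\mathbf e_1=\tfrac1{21}(34,34,21,29,32,33)^T .$$
Now $c=\frac{21}{55}$, $h_{13}=7$ and $h_{31}=\frac{61}7$. Formula (6) gives $u_{13}=\frac{49}{110}\approx0.4455$, which matches the entry $u_{13}$ in Example 2 of [1]. It is less than $\frac12$, as Theorem 3 requires.

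## 5 Conclusion

For a connected undirected follower graph and one link per leader, we proved the characterization of optimal topologies in [1] directly from the steady-state equations. The key step is the balance $\beta_i=\alpha_j$, which makes the two leaders' payoffs proportional to the two norms in the criterion. The same balance and the minimum principle give the comparison of nodes with nested neighborhoods, and a trace identity gives the existence of an optimal topology. With several links per leader, adding up the equations balances only the total currents. That case lies outside the main result of [1] and is not treated here.
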